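# Worst-Case LRU/Static Miss Rate Ratio in Fagin's Approximation: A Critical Power-law Exponent and the Limits of Closed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent references with a power-law popularity of exponent $a$, Fagin's approximation gives the ratio of the LRU Miss Rate (MR) to the Static MR as a function of the relative cache size. Berthet (2017) asked for closed forms of the maximum of this ratio and of its position. We show that the answer changes at a critical exponent $a_c\approx2.822$. For $a\ge a_c$ the ratio is decreasing, and its supremum is Jelenković's constant. For $a<a_c$ there is a unique interior maximum, whose height and position, as functions of $a$, have no closed form in two senses. No real formula built from exponentials, logarithms, Lambert's function, exponential integrals of the orders used by Berthet and their inverses gives them on an interval ending at $a_c$. No formula built from entire functions, quadratures and algebraic operations gives them on any subinterval of $(0,a_c)$.

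## 1. Introduction

The MR of a large LRU cache is usually evaluated with the approximation of Fagin (1977), also known from (Che et al., 2002) and analyzed in (Fricker et al., 2012). The natural benchmark is the Static cache, which keeps the most popular items. Throughout, references are independent, caches are fully associative, and the item of rank $i\le N$ has popularity proportional to $i^{-a}$.

For $a>1$ and an infinite alphabet, Jelenković (1999) proved that the LRU/Static ratio of a large cache tends to
$$K(a)=(1-1/a)\,\Gamma(1-1/a)^a .$$
Berthet (2017) treated caches that hold a fraction $\delta$ of the alphabet. He wrote the approximate ratio with the generalized exponential integral ("ExpInt") and its inverse, and studied its maximum over $\delta$ numerically. For $a=1$ he found $1.43227$ at $\delta=0.453$. He proposed an approximation for the position of the maximum, and left exact closed forms as an open problem.

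We determine how far this analysis can be taken. All our statements concern Berthet's ratio, not the exact ratio of a finite cache.

Section 2 recalls the ratio and derives the two formulas that we need.

Section 3 proves that the maximum is unique, and that it reaches $\delta=0$ at a finite exponent $a_c$. Berthet had placed it there only in the limit $a\to\infty$. From $a_c$ on, his problem therefore has a positive answer.

Section 4 contains the main results. Below $a_c$ the answer is negative for two classes of formulas, one of which allows nested inverses of ExpInt. Both proofs use the singularity at $a_c$.

Section 5 lists what remains open. Long proofs are placed in the Appendices.

## 2. The LRU/Static Ratio

### a. Terminology

Let $a>0$, $p=1/a$ and $q=1-p$. The ExpInt function $E_\nu(y)=\int_1^\infty\lambda^{-\nu}e^{-y\lambda}d\lambda$ satisfies
$$E_\nu'=-E_{\nu-1},\qquad \nu E_{\nu+1}=e^{-y}-yE_\nu .$$
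For $y>0$ put
$$\delta=1-pE_{p+1}(y),\qquad m=\delta'=pE_p(y),\qquad s=\int_\delta^1x^{-a}dx,\qquad\theta=\delta^{-a}.$$
The cache ratio $\delta$ increases from 0 to 1 with $y$. Up to a common factor, $m$ is the approximate LRU MR and $s$ is the Static MR. Berthet's ratio is
$$F=F_a(y)=m/s .$$

### b. Stationarity relation

The recurrence of ExpInt and its derivative give
$$\delta=1-e^{-y}+aym,\qquad aym'=(1-a)m-e^{-y}.\tag{1}$$
We have $sF'=m'+F\theta m$ and $(1-a)s=1-\delta\theta$. Substituting (1), we obtain
$$ays\,F'=\Psi,\qquad\text{where }\ \Psi=F-e^{-y}-F\theta(1-e^{-y}).\tag{2}$$

### c. Small caches for $a>1$

Put $v=y^q/\Gamma(1+q)$, $c(a)=K(a)-1-q$, and
$$A=q\sum_{k\ge0}\frac{(-y)^k}{(k+1)!\,(k+q)},\qquad B=q\sum_{k\ge0}\frac{(-y)^k}{k!\,(k+q)} .$$
The standard series $E_p(y)=\Gamma(q)y^{-q}-B/q$ gives
$$\delta=\frac{y(1-pvA)}{qv},\qquad\theta=\frac{q(1-pvA)^{-a}}{Ky},\qquad F=\frac{K(1-vB)}{(1-pvA)^{1-a}-Kv}.\tag{3}$$
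In particular $F\to K$ as $y\to0$. Insert the last two expressions in (2) and regard $a,y,v$ as independent variables. Then $\Psi$ is holomorphic near $y=v=0$, and
$$\Psi=c+\big((K-q)c-q\big)v+(1+q/2)y+O(|y|^2+|v|^2).\tag{4}$$

## 3. The Maximum and the Critical Exponent

### a. Properties of the maximum

**Property P1.** *The equation $K(a)=2-1/a$ has exactly one root $a_c>1$. The function $c$ is positive on $(1,a_c)$ and negative on $(a_c,\infty)$, and $c'(a_c)<0$.*

Numerically, $a_c\approx2.822$ and $K(a_c)\approx1.646$.

**Property P2.** *If $0<a<a_c$, then $F_a$ has exactly one critical point $y^*(a)$, which is a nondegenerate global maximum. If $a\ge a_c$, then $F_a$ is strictly decreasing, with supremum $K(a)$.*

Proofs are in Appendix 1.

We write $\delta^*$ and $F^*$ for the values of $\delta$ and $F$ at $y^*$. By the implicit function theorem, $y^*,\delta^*,F^*$ are real analytic on $(0,a_c)$. For $a\ge a_c$ the worst case is the limit of small caches, so we set $y^*=\delta^*=0$ and $F^*=K$.

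**Property P3.** *$F^*$ is strictly increasing on $(0,\infty)$. Hence $F_a(y)<e^\gamma$ for all $a,y>0$, where $\gamma$ is Euler's constant.*

**Property P4.** *As $a\to0$, $1-\delta^*\sim2a$ and $y^*-E_1(a)\to\gamma-\ln2$.*

Proofs are in Appendix 2. Berthet's approximation $y^*\approx E_1(a)$ thus has a small but nonzero limiting error, about $0.116$.

### b. Vicinity of the critical exponent

Put $t=a_c-a$. By (4) and P1, the equation $\Psi=0$ can be solved for $v$ near $(a,y,v)=(a_c,0,0)$. It becomes
$$y^q=\psi(a,y),\qquad\psi=\alpha t+\beta y+O(|t|^2+|y|^2),\qquad\alpha,\beta>0,\tag{5}$$
where $\psi$ is holomorphic, and real for real arguments.

Write $\psi(a,tY)=t\tilde\psi(a,Y)$, so that $\tilde\psi(a_c,0)=\alpha$. The equation $Y=\xi\,\tilde\psi(a,Y)^{1/q}$ has a holomorphic solution $Y(a,\xi)$ for small $|t|$ and $|\xi|$. Set
$$t=e^\tau,\qquad\xi=e^{\tau(1/q-1)},\qquad L=\frac{\tau+\ln\tilde\psi(a,Y(a,\xi))}{q}.\tag{6}$$
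Then $e^L=tY$ and $e^{qL}=\psi(a,e^L)$. For real $\tau$ near $-\infty$, $e^L$ is therefore a critical point of $F_a$, and it equals $y^*$ by P2. With (3), we get as $a\uparrow a_c$
$$y^*\sim(\alpha t)^{1/q}=o(t),\qquad F^*\to K(a_c),\qquad\delta^*\sim\text{const}\cdot(a_c-a)^{1/(a_c-1)} .$$
The worst cache ratio falls to zero with infinite slope.

## 4. Limits of Closed Forms

### a. Formulas with ExpInt and its inverse

An *ExpInt closed form* is a function on an interval $(a_c-\varepsilon,a_c)$ constructed as follows. Start from any real functions meromorphic at $a_c$, such as constants, $a$, $\Gamma(1-1/a)$ or $\zeta(a)$. Then apply finitely many of these operations:

- an arithmetic operation, differentiation, or taking a continuous real root of a monic polynomial;
- substitution into $\exp$, $\ln$, or a real branch of Lambert's $W$;
- substitution into $E_\nu$ or $E_\nu^{-1}$, where $\nu$ is a real constant or $\nu=k+1/a$ with $k\in\mathbb Z$.

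Intermediate functions are real and defined on the whole interval, and $E_\nu$ has domain $(0,\infty)$. Berthet's MR formula at a fixed $\delta$, Jelenković's constant and the approximation $F_a(E_1(a))$ are all of this kind.

**Property P5.** *None of $y^*,\delta^*,F^*$ is an ExpInt closed form, for any $\varepsilon>0$.*

**Property P6.** *On such an interval, none of them satisfies a nontrivial algebraic differential equation with coefficients meromorphic at $a_c$.*

Proofs are in Appendix 4, using the lemma of Appendix 3. By analyticity, P6 also excludes equations with polynomial coefficients on every subinterval of $(0,a_c)$.

### b. Formulas with other special functions

One might try other special functions, or a formula valid only near $a=1$. A *quadrature closed form* is the last term of a finite sequence of meromorphic germs that starts with $a$. Each later term is one of the following:

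- an entire function of earlier terms, or a quotient of two earlier terms;
- a derivative or a primitive of an earlier term;
- a root of a monic polynomial whose coefficients are earlier terms.

This class contains $\Gamma(f)$, $\zeta(f)$ and $E_g(f)$ whenever it contains $f$ and $g$. Inversion of a transcendental function is not among its operations.

**Property P7.** *None of $y^*,\delta^*,F^*$ is a quadrature closed form near any point of $(0,a_c)$.*

Proof is in Appendix 5.

### c. Relation to other works

The closest work is (Berthet, 2017). It argues that $F_a>1$ and $F_\infty>F_1$, and states monotonicity in $a$ without a general proof. Laoutaris (2007) obtains closed-form LRU hit ratios by truncating series, which is a further approximation. We know of no earlier treatment of $a_c$ or of P5–P7.

The incomplete Gamma function is known to be differentially transcendental in its parameter (Johnson et al., 1995; Arreche, 2013). Those results treat the argument as an independent variable, whereas we need several arguments that depend on the parameter.

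Appendix 3 follows the method of invariant forms of Ax (1971) and its Lie-algebra version in (Blázquez-Sanz et al., 2021). Combining that method with model theory goes back to Bianconi (1997). The shortest-tower argument in Appendix 4 is modelled on Chow (1999).

The obstruction used for P7 is that of topological Galois theory (Khovanskii, 2019), in the form of Arnold's commutators of loops. Kanel-Belov et al. (2019) applied it to $\tan x-x=a$. Our contribution there is to exhibit large symmetric groups on distant sheets of $y^*$.

## 5. Conclusion

In Fagin's approximation, Jelenković's constant is the worst LRU/Static ratio over all cache ratios exactly when $a\ge a_c$. For smaller exponents the worst case is a unique interior maximum. The equation $\Psi=0$ that determines it cannot be solved within either class of Section 4.

Two questions remain. We have not excluded a formula that uses transcendental inversions and either holds only away from $a_c$ or uses operations outside Section 4.a. Also, our results concern functions of $a$, and say nothing about the arithmetic nature of a single value such as $F^*(1)$.

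## *Appendix 1: Properties P1 and P2*

**The critical exponent.** For $0<p<1$, $c$ has the sign of
$$\chi(p)=\ln\frac K{2-p}=\frac{\ln\Gamma(1-p)}p+\ln\frac{1-p}{2-p}=\sum_{k\ge0}\chi_kp^k,$$
where
$$\chi_0=\gamma-\ln2<0,\qquad\chi_k=\frac{\zeta(k+1)}{k+1}-\frac{1-2^{-k}}k\quad(k\ge1).$$
For $k\ge3$ we have $\zeta(k+1)\le1+2^{-k}$ and $2k+1<2^k$, so $\chi_k<0$. Also $\chi_k=O(k^{-2})$ and $\chi(1^-)=0$, so $\sum\chi_k=0$.

The partial sums $S_k=\chi_0+\dots+\chi_k$ are therefore positive for $k\ge2$. So is $S_1=\gamma-\ln2+\pi^2/12-1/2$. Hence $\chi(p)/(1-p)=\sum S_kp^k$ has a positive derivative. It is negative at 0, and positive at $1/2$ because $K(2)=\pi/2>3/2$. This proves P1.

**At most one critical point.** Put
$$r=-\frac{m'}m,\qquad w=y(r-1),\qquad g=\frac{e^{-y}}{E_p},\qquad b=\frac y{e^y-1},\qquad G=r\delta^a=\frac{m'}{s'}.$$
Here $w$ is the mean of the density proportional to $(1+x/y)^{-p}e^{-x}$ on $x>0$. Consequently
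$$yw'=\operatorname{Cov}\Big(x,\frac{px}{x+y}\Big)>0,$$
and $w\to1$, $yw'\to0$ as $y\to\infty$.

From (1), $g=w+y-q$ and $aym/\delta=b/(b+g)$. Also $yg'=gw$, so $yw'=gw-y$. Thus
$$\frac{yG'}G=\frac{gw}{w+y}-\frac g{b+g}=\frac{gw\,Q}{(w+y)(b+g)},\qquad Q=b+g-1-\frac yw .$$
Since $Q=b-1+yw'/w$, we have $Q\to-1$ at infinity. Using $yb'=b(1-b-y)$, we find
$$yQ'=\Big(w+\frac yw\Big)Q+\frac{1-b}w\left[w(w+y+b)-\frac{y^2}{e^y-1-y}\right].$$
The bracket is strictly increasing and eventually positive, because $w$ and $y+b$ increase while $y^2/(e^y-1-y)$ decreases.

So $Q$, multiplied by a positive integrating factor, first strictly decreases and then strictly increases; the first phase may be empty. It is negative for large $y$, hence throughout the second phase. There is therefore a $y_1\ge0$ with $G'>0$ on $(0,y_1)$ and $G'<0$ on $(y_1,\infty)$.

Now $F'$ has the sign of $\Delta=m-Gs$. We have $\Delta'=-G's$ and $\Delta(\infty)=0$. Hence $\Delta<0$ for $y\ge y_1$, and $\Delta$ has at most one zero, at which $\Delta'<0$. So $F$ is either strictly decreasing, or has a single critical point, which is a nondegenerate maximum. By l'Hôpital's rule, $F(\infty)=G(\infty)=1$.

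**Which case occurs.** For $a<1$, both $m$ and $s$ tend to $1/(1-a)$ as $y\to0$. For $a=1$, both are asymptotic to $\ln(1/y)$. So $F(0^+)=1$ when $a\le1$, and $F$ cannot be strictly decreasing.

For $a>1$, formula (4) shows that $F'$ has the sign of $c$ near 0 when $c\neq0$. When $c=0$ it gives $\Psi\sim-qv<0$, since $y=o(v)$. P2 now follows from P1. ∎

## *Appendix 2: Properties P3 and P4*

**Monotonicity.** Let $\mathbf 1$ be the indicator of $\lambda\le\theta$. The substitution $\lambda=x^{-a}$ turns the definitions of $\delta$ and $F$ into
$$\int_1^\infty(e^{-y\lambda}-\mathbf 1)\lambda^{-p-1}d\lambda=0,\qquad\int_1^\infty(e^{-y\lambda}-F\mathbf 1)\lambda^{-p}d\lambda=0 .$$
Put $k(\lambda)=(\lambda-F\theta)e^{-y\lambda}+F(\theta-\lambda)_+$. The two identities give $\int_1^\infty k\lambda^{-p-1}d\lambda=0$. Differentiating them in $p$ at fixed $y$ and eliminating $\partial_p\theta$ gives
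$$as\,\partial_pF=-\int_1^\infty k(\lambda)\lambda^{-p-1}\ln\frac\lambda{F\theta}\,d\lambda .$$
At $y=y^*$ we have $F>1$, so $k$ is strictly concave on $[0,\theta]$. Moreover $k(0)=0$ and $k(1)=-\Psi=0$. Thus $k<0$ on $(1,F\theta)$ and $k>0$ beyond, which gives $\partial_pF<0$. Since $\partial_yF=0$ there, $F^*$ is strictly increasing on $(0,a_c)$.

By Section 3.b, $F^*$ is continuous at $a_c$. Finally,
$$\ln K=\gamma+\sum_{k\ge1}\Big(\frac{\zeta(k+1)}{k+1}-\frac1k\Big)p^k,$$
and every coefficient in the sum is negative. So $K$ increases to $e^\gamma$, and P3 follows.

**Small exponents.** Fix $\mu>0$, take $y=\ln(1/(\mu a))$, and let $a\to0$. Let $\lambda=e^{aZ}$, with $Z$ a standard exponential variable. Then $1-\delta=\mathbb E\,e^{-y\lambda}$ and $m=\mathbb E\,\lambda e^{-y\lambda}$.

Since $ay\to0$, dominated convergence gives $1-\delta\sim m\sim\mu a$. It also shows that the variance of $\lambda$ under the weight $e^{-y\lambda}$ is asymptotic to $a^2$. Therefore
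$$\partial_y\frac m{1-\delta}\sim-a^2,\qquad\partial_y\frac s{1-\delta}=\partial_y\int_0^1\big(1-(1-\delta)x\big)^{-a}dx\sim-\frac{\mu a^2}2 .$$
Both quotients tend to 1, so $F'=(\mu/2-1+o(1))a^2$. By P2, $e^{-y^*}\sim1-\delta^*\sim2a$. Since $E_1(a)=\ln(1/a)-\gamma+o(1)$, P4 follows. ∎

## *Appendix 3: Independence of ExpInt values*

The equation in the following lemma is the one satisfied by $e^yE_{p-\sigma}(y)$.

**Lemma 1.** *Let $(H,D)$ be a differential field of characteristic 0 with constants $C$, and let $q\in C\setminus\mathbb Q$. Let $f_1,\dots,f_r\in H\setminus C$ be distinct. Suppose that $g_i=\sum_{k<n}g_{ik}\sigma^k\in H[\sigma]/(\sigma^n)$ satisfy*
$$Dg_i=\big((f_i-q-\sigma)g_i-1\big)\,Df_i/f_i .$$
*Then the $f_i$ and $g_{ik}$ generate a field of transcendence degree at least $r(n-2)$ over $C$.*

**Invariant forms.** Enlarging $H$, and with it $C$, can only lower this degree. So assume that $H$ is algebraically closed and contains elements $\ell_i$ and $w_i\ne0$ with
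$$D\ell_i=Df_i/f_i,\qquad Dw_i/w_i=(q-f_i)Df_i/f_i .$$
Let $\mathcal K=C(f_i,g_{ik},\ell_i,w_i)$. It suffices to show that $\operatorname{trdeg}_C\mathcal K\ge rn$.

We work componentwise in the commutative algebra $U=(C[\sigma]/(\sigma^n))^r$, of dimension $rn$. Put $Z=we^{\sigma\ell}$, and define $U$-valued differential forms of $\mathcal K/C$ by
$$\vartheta=(q+\sigma-f)\frac{df}f,\qquad\eta=\frac{dZ}Z-\vartheta,\qquad\omega=Z\Big(dg+g\vartheta+\frac{df}f\Big).$$
They satisfy $\eta(D)=\omega(D)=0$, $d\eta=0$ and $d\omega=\eta\wedge\omega$. By Cartan's formula, the Lie derivative along $D$ kills every coordinate of $\eta$ and $\omega$.

Apply this derivative to a linear relation of minimal support among those coordinates, with one coefficient equal to 1. It shows that all the coefficients are constant. So the relations are spanned by constant ones. Hence the values of $(\eta,\omega)$ on the derivations of $\mathcal K/C$ fill $\mathfrak h\otimes\mathcal K$, for a $C$-subspace $\mathfrak h\subset U\times U$ with $\dim\mathfrak h\le\operatorname{trdeg}_C\mathcal K$.

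Let $U_0=\{u:(0,u)\in\mathfrak h\}$. We show that $U_0=U$, which proves the lemma.

Let $\mathfrak t$ be the first projection of $\mathfrak h$. Choose a linear map $\varphi:\mathfrak t\to U$ whose graph lies in $\mathfrak h$. Modulo $U_0$ we have $\omega\equiv\varphi(\eta)$, and applying $d$ gives $\eta\wedge\omega\equiv0$. Evaluating on pairs of derivations, we get
$$xU_0\subset U_0,\qquad x\varphi(x')\equiv x'\varphi(x)\qquad(x,x'\in\mathfrak t).\tag{7}$$

**An elementary primitive.** We no longer need $D$. The remaining data are defined over a countable algebraically closed subfield of $C$, which embeds in $\mathbb C$. So we may take $C=\mathbb C$, with $\mathcal K$ the function field of a variety.

On a small open set, let $x$ be a $\mathfrak t$-valued primitive of $\eta$. Its coordinates lie in $\mathcal K'=\mathcal K(\ln f_i,\ln w_i)$. The function $\tilde Z=Ze^{-x}$ equals $f^{q+\sigma}e^{-f}$ times a unit of $U$. By (7),
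$$\tilde Z\frac{df}f+d(\tilde Zg)=e^{-x}\omega\equiv e^{-x}\varphi(dx)\equiv d\int_0^1e^{-\tau x}\varphi(x)\,d\tau .$$
Put $\epsilon_i=f_i^qe^{-f_i}$. The $i$-th component of the last integral has coordinates in $\mathcal K'+\mathcal K'\epsilon_i$. If $U_0\ne U$, apply a nonzero linear form that vanishes on $U_0$. We obtain
$$\sum_iP_i(\ln f_i)\,\epsilon_i\frac{df_i}{f_i}=d\Big(R_0+\sum_iR_i\epsilon_i\Big),\tag{8}$$
with $R_i\in\mathcal K'$ and complex polynomials $P_i$ that are not all zero.

**Impossibility of (8).** Restrict to a general algebraic curve through the open set. The $f_i$ remain distinct and nonconstant on it. At each point of its compact Riemann surface, with local coordinate $z$, the elements of $\mathcal K'$ continue to rational functions of $\ln z$ with meromorphic coefficients. We expand them in descending powers of $\ln z$.

The ratio of two of $1,\epsilon_1,\dots,\epsilon_r$ has logarithmic differential $q\,dh_1/h_1-dh_2$, up to sign. Here $(h_1,h_2)$ is $(f_i,f_i)$ or $(f_i/f_j,\,f_i-f_j)$, and $h_1,h_2$ are not both constant. If this ratio were in $\mathcal K'$, its leading coefficient would be a meromorphic germ with the same logarithmic differential. That is impossible at a pole of $h_2$, and at a zero of $h_1$ because $q\notin\mathbb Q$.

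Differentiating a shortest relation now shows that $1,\epsilon_1,\dots,\epsilon_r$ are linearly independent over $\mathcal K'$. Choose $i$ with $P_i\ne0$ and write $y=f_i$. Then (8) gives
$$y\,dR_i/dy+(q-y)R_i=P_i(\ln y).$$
At a pole of $y$, choose $z$ so that $y$ is a negative power of $z$. The leading coefficient $R$ of $R_i$ is a nonzero meromorphic germ satisfying $y\,dR/dy+(q-y)R=\kappa$ for a constant $\kappa$.

This operator is injective on formal Laurent series in $z$, since the term $-yR$ dominates. So $\kappa\neq0$, and
$$R=-\kappa\sum_{k\ge0}(q-1)(q-2)\cdots(q-k)\,y^{-k-1}.$$
This series diverges, which is a contradiction. ∎

## *Appendix 4: Properties P5 and P6*

**Cited results.** We use three facts.

(i) (van den Dries and Speissegger, 2000.) There is a polynomially bounded o-minimal expansion $\mathcal R$ of the real field such that $(\mathcal R,\exp)$ is also o-minimal. It defines all restricted analytic functions. It also defines, on a small box $[0,\varepsilon]^2$, every real-valued sum $\sum_{j\ge0}h_j(u,x)$ in which $h_j$ is holomorphic on
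$$\{|u|<\rho,\ |x|<\rho\}\cap\{|\arg x|<3\pi/4\ \text{ or }\ |x|<\rho/(j+1)\}$$
for a fixed $\rho>0$, with $\sup|h_j|$ decaying geometrically. Such sums are special cases of their multisummable functions. We allow real parameters in definitions.

(ii) (Fornasiero and Kaplan, 2021.) In an elementary extension of $\mathcal R$, arbitrary values assigned on a basis for definable closure extend to a derivation that obeys the chain rule for all $\mathcal R$-definable $C^1$ functions.

(iii) (Kolchin, 1973.) Suppose a finite tuple has differential transcendence degree $d$ over an ordinary differential field of characteristic 0. Then its derivatives of order less than $n$ have transcendence degree $dn+O(1)$.

**Setting.** For $\operatorname{Re}\nu>0$ and $x=1/y$,
$$e^yE_\nu(y)=\frac x{\Gamma(\nu)}\int_0^\infty\frac{\lambda^{\nu-1}e^{-\lambda}}{1+\lambda x}\,d\lambda .$$
Splitting the integral at the integers gives a sum as in (i), with $u$ a local coordinate for $\nu$. So $e^yE_\nu(y)$ is $\mathcal R$-definable for $\nu$ near any positive number and $y$ bounded away from 0. With the series at 0 and the recurrence, it follows that all ExpInt closed forms, and also $y^*,\delta^*,F^*$, are definable in $(\mathcal R,\exp)$ near $a_c$.

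Let $H$ be the field of germs at $a_c^-$ definable in $(\mathcal R,\exp)$. By o-minimality it is a differential field for $d/da$, and an elementary extension of $\mathcal R$. Let $\mathcal P\subset H$ be the differential subfield of $\mathcal R$-definable germs. It is the $\mathcal R$-definable closure of $a$, and contains the real germs meromorphic at $a_c$.

For $S\subset H$, let $\operatorname{cl}(S)$ be the field of elements of $H$ that are differentially algebraic over the differential field generated by $\mathcal P$ and $S$. It is stable under all the operations of Section 4.a, except possibly $E_{p+k}$ and $E_{p+k}^{-1}$. Write $\dim S$ for the differential transcendence degree of $S$ over $\mathcal P$.

**Lemma 2.** *If $0<f\in\mathcal P$, then $E_p(f)\in\operatorname{cl}(\emptyset)$. If $f_1,\dots,f_r\in H\setminus\mathcal P$ are positive and distinct, then $\dim\{f_i,E_p(f_i):i\le r\}\ge r$.*

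*Proof.* For a positive $f\in H$, define
$$G(p,y)=\begin{cases}e^y\big(E_p(y)-\Gamma(q)y^{-q}\big)&\text{if }f\to0,\\ e^yE_p(y)&\text{otherwise.}\end{cases}$$
In both cases $G$ is smooth and $\mathcal R$-definable on an open set containing the values of $(p,f)$, and $y\,\partial_yG=(y-q)G-1$. Also $\operatorname{cl}(f,G(p,f))=\operatorname{cl}(f,E_p(f))$. This proves the first claim.

For the second, each pair $\{a,f_i\}$ extends to a basis for definable closure. By (ii), and after taking a general linear combination, we get a derivation $D$ that obeys the chain rule, kills $\mathcal P$, and has $Df_i\ne0$ for all $i$.

Put $g_{ik}=(-\partial_p)^kG(p,f_i)/k!$. Lemma 1 applies, because the germ $q$ is not a rational number. So the $f_i$ and the $g_{ik}$ with $k<n$ have transcendence degree at least $r(n-2)$ over $\mathcal P$.

On the other hand, $dg_{ik}/da$ equals $(k+1)g_{i,k+1}/a^2$ plus a rational expression in $q,f_i,f_i',g_{i0},\dots,g_{ik}$. So all these elements lie in the field generated over $\mathcal P$ by the derivatives of order less than $n$ of the $f_i$ and $g_{i0}$. Let $n\to\infty$ and apply (iii). ∎

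**Lemma 3.** *We have $y^*\notin\mathcal P$. Moreover $\operatorname{cl}(h)=\operatorname{cl}(y^*)$ for $h=\delta^*$, for $h=F^*$, and for $h=E_{p+k}(y^*)$ with any $k\in\mathbb Z$.*

*Proof.* If $y^*\in\mathcal P$, then $(y^*)^q\in\mathcal P$ by (5). Its logarithmic derivative shows that $\ln y^*\in\mathcal P$. Since $y^*\to0$, the logarithm would be $\mathcal R$-definable near 0, contradicting polynomial boundedness.

For the rest we use an elimination rule. Let $\mathcal E(a,h,x)$ be built from arithmetic operations, $\exp$ and $\ln$. Suppose it is analytic and zero along an analytic curve $(a,h(a),x(a))$, and is not identically zero in $x$ for some $a$. Then $x\in\operatorname{cl}(h)$.

To see this, take the least $j$ for which $\partial_x^j\mathcal E$ is not identically zero on the curve. Differentiating $\partial_x^{j-1}\mathcal E=0$ expresses $x'$ rationally in $a,h,h',x$ and the exponentials and logarithms occurring in $\mathcal E$. So $x$ lies in a differential field of finite transcendence degree over the one generated by $\mathcal P$ and $h$.

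Now let $1<a<a_c$ and $M=\delta-1+e^{-y}$. At the maximum, (1) and (2) give
$$M=ayFs,\qquad e^{-y}=\frac{F(\theta-1)}{F\theta-1}.\tag{9}$$
Eliminating $F$, we get
$$M+ye^{-y}/q=\delta^{-a}\big[M(1-e^{-y})+\delta ye^{-y}/q\big].\tag{10}$$

*Given $y^*$.* Equation (10) is nontrivial in $\delta$, since its sides differ by $e^{-2y}$ at $\delta=1$. So $\delta^*\in\operatorname{cl}(y^*)$. The same follows for $F^*$ by (9), and for each $E_{p+k}(y^*)$ by the recurrence.

*Given $F^*>1$.* The second equation of (9) defines $y$ as a function of $\delta\in(0,1)$. The first is then nontrivial in $\delta$: as $\delta\to1$ we have $M=O(1-\delta)$ and $s\sim1-\delta$, while $y\to\infty$. So $\delta^*$ and $y^*$ lie in $\operatorname{cl}(F^*)$.

*Given $h=E_{p+k}(y^*)$.* The recurrence gives
$$\delta=1-bh\,y^{1-k}+e^{-y}\Pi(y),$$
where $b\ne0$ and $\Pi$ is a Laurent polynomial, both depending rationally on $a$. Fix $a$ and $h$, and suppose that (10) holds for all $y$ near $y^*$. The bracket in (10) is positive at $y^*$. By analytic continuation, $|\delta|^{-a}$ equals the modulus of the left side divided by the bracket. As $y\to+\infty$, this quotient is $1+O(e^{-y/2})$. Hence
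$$|1-bhy^{1-k}|=1+O(e^{-y/2}).$$
This is false for $k\ne1$, and for $k=1$ it would give $\delta^*=1$. So $y^*\in\operatorname{cl}(h)$. The case $k=1$ covers $h=\delta^*$. ∎

**Proof of P6.** Lemmas 2 and 3 give $\dim\{y^*\}=1$. So none of $y^*,\delta^*,F^*$ lies in $\operatorname{cl}(\emptyset)$. Equations with complex coefficients reduce to real ones by taking real and imaginary parts. ∎

**Proof of P5.** Call a sequence of positive germs $f_1,\dots,f_r\in H$ a *tower* if, for each $j$, either $f_j$ or some $E_{p+k}(f_j)$ lies in $\operatorname{cl}(S_{j-1})$. Here $S_j=\{f_i,E_p(f_i):i\le j\}$. By the recurrence, each step raises $\dim$ by at most one, and every ExpInt closed form lies in $\operatorname{cl}(S_r)$ for some tower.

Suppose that one of the three functions is such a form. By Lemma 3, $y^*\in\operatorname{cl}(S_r)$ for some tower, and we take a shortest one. Every step then enlarges the closure. So the $f_j$ are distinct, and by Lemma 2 none lies in $\mathcal P$.

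Both $y^*$ and $E_p(y^*)$ lie in $\operatorname{cl}(S_r)$, which has dimension at most $r$. If $y^*$ differed from every $f_j$, Lemma 2 would give dimension at least $r+1$. So $y^*=f_j$ for some $j$.

Then $y^*$ or some $E_{p+k}(y^*)$ lies in $\operatorname{cl}(S_{j-1})$. By Lemma 3, $y^*\in\operatorname{cl}(S_{j-1})$ in either case. This contradicts minimality. ∎

## *Appendix 5: Property P7*

**The obstruction.** Given an integer $b\ge1$ and a group $G$, let $V(G)$ be the subgroup generated by the $b$-th powers of the elements of $[G,G]$. The next lemma is a version of Khovanskii's criterion.

**Lemma 4.** *For each quadrature closed form there are integers $b,d$ and a countable set $S\subset\mathbb C$ with this property: the form continues along all paths in $\mathbb C\setminus S$, and each branch is unchanged along the loops of $V^d(\pi_1(\mathbb C\setminus S))$.*

*Proof.* We show by induction that the first $j$ terms of the sequence continue jointly and are fixed by $V^j$. Their Riemann surface is second countable. So we may add to $S$ the projections of the zeros of each denominator, and of the discriminant of the squarefree part of each polynomial.

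Entire functions, quotients and derivatives are fixed whenever the earlier terms are. For a primitive, the increment along a loop is a homomorphism from $V^j$ to $(\mathbb C,+)$, so it vanishes on $V^{j+1}$. For a polynomial, $V^j$ permutes the roots, so $V^{j+1}$ fixes them if $b$ is the factorial of the largest degree used. ∎

Suppose that $h\in\{y^*,\delta^*,F^*\}$ is a quadrature closed form near some point, and take $b,d,S$ from the lemma. We construct a loop that violates its conclusion.

First continue $h$ along the real axis towards $a_c$. There $h=\Theta(a,y^*)$, where $\Theta$ is meromorphic near $(a_c,0)$. It is either $y$, or the expression (3) for $\delta$ or $F$ with $v=\psi/\Gamma(1+q)$.

**A covering with group $S_n$.** Choose a small $\rho$ such that, at $a=a_c$, both $\psi$ and $y\psi_y-q\psi$ vanish in $|y|\le\rho$ only at 0. These zeros are simple by (5).

Take $a_0<a_c$ close to $a_c$ with $q_0=1-1/a_0=j/n$, where $n>\max(b,4)$ is prime. Such values are dense. With $t=a_c-a_0$, the two functions have single simple real zeros in the disc, respectively
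$$y_0\sim-\alpha t/\beta,\qquad y_1\sim q_0\alpha t/((1-q_0)\beta).$$
Consider
$$R(T)=\psi(a_0,T^n)/T^j,\qquad|T^n|<\rho .$$
By Rouché's theorem, $R(T)=\lambda$ has exactly $n$ roots when $|\lambda|<\Lambda$, for some $\Lambda\in(0,1)$ independent of $a_0$.

The critical points of $R$ are the $n$ roots of $T^n=y_1$, and they are simple. Their critical values are distinct, because $j$ and $n$ are coprime. They have a common modulus $\lambda_1>0$, and $\lambda_1=O(t^{1-q_0})<\Lambda$. So the monodromy over $|\lambda|<\Lambda$ is generated by transpositions.

The rotation $T\mapsto e^{2\pi i/n}T$ preserves the covering surface and is transitive on the roots over $\lambda=0$. Hence the number of components divides $n$. It is not $n$, because there are critical points. So the surface is connected. A transitive group generated by transpositions is symmetric, so the monodromy group is $S_n$.

**Separation of the sheets.** The function $\Theta(a_0,\cdot)$ is injective near $y_0$. This is clear for $h=y^*$. For $h=\delta^*$, it has a simple pole at $y_0$ by (3). For $h=F^*$, formula (3) gives
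$$\Theta-K=Kv\big(K-B-qA+O(v)\big).$$
At $y_0$, the equation $\Psi=0$ with $v=0$ reads $K=e^{-y_0}+q(1-e^{-y_0})/y_0$. Therefore
$$K-B-qA=-\frac{1+q/2}{1+q}\,y_0+O(y_0^2)\ne0,$$
and $\Theta-K$ has a simple zero.

For a small $\lambda_0\ne0$, the $n$ roots of $R(T)=\lambda_0$ give $n$ distinct values $T^n$ near $y_0$, since $T^n$ and $T^j$ determine $T$. They therefore give distinct values of $\Theta$.

**The path.** At $\lambda=1$, one root is $T=y^*(a_0)^{1/n}$. We have $y^*(a_0)<y_1$, because $y^*=o(t)$. On $(0,y_1^{1/n})$, $R$ decreases from $\infty$ to $\lambda_1$. So this root continues along the real axis into $|\lambda|<\Lambda$. Continue it further to $\lambda_0$, avoiding 0 and the critical values.

At $\lambda_0$, choose generating lassos around the critical values, each with winding number zero about 0. Since $A_n$ is simple and $n>b$ is prime, $V(A_n)=A_n$. So $V^d$ of the free group on these lassos contains a word that moves our root, and hence changes $\Theta$.

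In the coordinate $z=\ln\lambda$, we now have a path from $z=0$ followed by this word in closed loops. The root remains simple along the whole route.

**Transfer to the variable $a$.** Let $J$ be a positive integer. In (6), move $\tau$ from $\ln(a_c-a_0)$ far to the left, then up by $2\pi ijJ$, then back to the right. On the horizontal parts $q$ is real, so $|\xi|$ has the same values as on the real axis. On the vertical part $|\xi|$ is small if we have gone far enough left. Thus (6) remains valid throughout.

At the end, $a=a_0$, $\xi$ has its initial value, and $L$ has increased by $2\pi inJ$. On this branch put
$$L=2\pi inJ+\ell,\qquad 1-\frac1a=q=q_0+\frac z{2\pi inJ}.$$
The equation $e^{qL}=\psi(a,e^L)$ becomes
$$e^{z+q\ell}=\psi(a,e^\ell),\qquad\ell=\ln y^*(a_0)\ \text{ at }z=0 .$$
As $J\to\infty$, it converges locally uniformly to $e^z=R(e^{\ell/n})$.

Our route in the $z$-plane is compact, and the limiting root is simple along it. By the implicit function theorem, for large $J$ the solution $\ell$ continues along the route and stays uniformly close to that root. So $h=\Theta(a,e^\ell)$ takes different values before and after the word.

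Fix such a $J$. The conclusion survives small perturbations of the initial path, the base point and the individual loops in the $a$-plane. Since $S$ is countable, we can make all of them avoid $S$. The word is then a loop of $V^d(\pi_1(\mathbb C\setminus S))$ that changes a branch of $h$, contradicting Lemma 4. ∎
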